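# How Many Trades Is a Public Signal Worth? Sharp Bounds for Market Learning under MLRP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Glosten–Milgrom model, Xu (2022) shows that pairwise informativeness and the monotone likelihood ratio property (MLRP) give market learning whether signals are public or private. We determine how far this equivalence extends to speed. Suppose that values lie in $[0,1]$, MLRP holds, and $N$ public signals bring the mean absolute pricing error down to a fixed small $\varepsilon$. At a fixed share of noise traders, the private signal market needs $\Theta(N^2)$ periods in the worst case to reach error $32\varepsilon$. If the share is the best constant for the economy at hand, the worst case is $\Theta(N^{3/2})$. If it can move among $k$ publicly observed, optimally chosen levels, with $k$ fixed, the worst case is $\Theta(N^{1+1/(2k)})$. This lower bound is attained with $k+2$ states, while with two to $k+1$ states the answer is $\Theta(N\log N)$. The general upper bounds hold for every prior and every Borel set of values in $[0,1]$. Without MLRP there is no bound in terms of $N$, even under the Avery and Zemsky Condition.

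## 1 Introduction

This paper asks how long competitive prices take to extract information that would be quickly understood if it were public. Xu (2022) compares a market that sees traders' signals with a market that sees only their trades. The first learns the asset's value exactly under pairwise informativeness (PI), meaning that distinct values generate distinct signal distributions. The second also learns if MLRP is added. Neither conclusion depends on the share $\eta\in(0,1)$ of noise traders.

The speed of learning depends on $\eta$ in two opposite ways. Heavy noise hides the trades of people with rare, strong signals. Light noise widens the spread, so people with common, weak signals do not trade. With three states, one adjacent pair can be separated by signals of the first kind and the other pair by signals of the second kind. No single noise share then serves both pairs.

We find the exact order of the resulting delay. Take an MLRP economy with values in $[0,1]$ in which $N$ public signals give mean absolute error at most $\varepsilon$. The table shows the worst-case number of periods needed to reach error $32\varepsilon$ with private signals. Here $n\ge2$ bounds the number of states. The parameters $k$, $n$ and $\varepsilon<1/(64(k+1)(k+2))$ are fixed, and $N\to\infty$.

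| Share of noise traders | States | Order of the worst case |
|---|---|---|
| A given constant $\eta$ | any | $\eta N^2/(1-\eta)^2+N/\eta$ |
| The best constant | $n=2$ | $N\log N$ |
| The best constant | $n\ge3$ | $N^{3/2}$ |
| The best policy with $k$ levels | $n\le k+1$ | $N\log N$ |
| The best policy with $k$ levels | $n\ge k+2$ | $N^{1+1/(2k)}$ |
| The best unrestricted policy | any | $N\log N$ |

The lower bound $N^{1+1/(2k)}$ holds even if the levels are tailored to the economy and switched in response to past trades. It is caused by equilibrium behavior: a planner who could dictate trades would need only $O(N\log N)$ periods with one noise level. The bounds are sharp in $N$. We do not claim that the factor 32 or the dependence on $\varepsilon$ is optimal.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives one condition for fast learning and one for slow learning. Section 5 derives the main results from them. Section 6 discusses convergence rates, the planner, and the role of MLRP. The lemmas are proved in the Appendix.

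## 2 Literature Review

The model is due to Glosten and Milgrom (1985), who use the martingale property of prices to bound average spreads. Avery and Zemsky (1998) give a condition for convergence to the true value, which Xu (2022) calls AZC and relates to PI and MLRP. Easley and O'Hara (1992) obtain exponential convergence in a particular finite model. Zachariadis (2012) studies a variant without pure liquidity traders, in which prices converge at the same rate as under full revelation of signals. Our bounds are instead uniform over priors and MLRP signal structures.

Learning from actions can be much slower than learning from signals in other models, including those of Vives (1993) and Hann-Caruthers, Martynov and Tamuz (2018). Collin-Dufresne and Fos (2016) study randomly varying noise trading in a Kyle model.

The closest quantitative results concern statistical estimation under information constraints. Noise traders act as a local privacy mechanism, and privacy can square the required sample size (Duchi, Jordan and Wainwright, 2018; Rohde and Steinberger, 2020). The term $\eta N^2$ has a counterpart in the two-hypothesis bounds of Pensia, Asadi, Jog and Loh (2023). A bounded message alphabet costs a logarithmic factor in binary testing (Bhatt et al., 2021; Pensia, Jog and Loh, 2023), even with sequential interaction (Kazemi, Pensia and Jog, 2025).

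The $N^2$ and $N\log N$ lower bounds are therefore known in substance, and we include short proofs only for completeness. Our Lemma 4 adapts the threshold decompositions of that literature.

In those papers a designer chooses how signals are reported, whereas here the quotes determine it. Our contributions are the equilibrium lower bound $N^{1+1/(2k)}$, the number of states at which it appears, and the matching upper bounds for competitive markets.

## 3 Model

### 3.1 Basics

**Prior Belief.** The value $\omega$ has prior $\mu_0$ on a Borel set $\Omega\subseteq[0,1]$.

**Signal Structure.** Given $\omega$, signals in $\mathbb S\subseteq\mathbb R$ are i.i.d. with law $P_\omega$ and jointly measurable density $f(s|\omega)$ with respect to a $\sigma$-finite measure. An *economy* is a prior together with a signal structure. MLRP means
$$f(s|x)f(s'|y)\ge f(s|y)f(s'|x)\qquad(s<s',\ x<y).$$
It implies that $P_\omega\phi=\int\phi\,dP_\omega$ is nondecreasing in $\omega$ for each bounded nondecreasing $\phi$. Our upper bounds allow densities to vanish. The lower bounds of Section 5 use strictly positive densities, as Xu requires.

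**Noise.** At each date $t\ge1$ a share $\eta_t\in(0,1)$ is announced. A *noise policy* chooses it using only the public history and independent randomization. The policy *has $k$ levels* if its values lie in a fixed set of at most $k$ numbers. Xu's model is the case $k=1$. We usually describe a level by
$$\kappa=\frac{\eta}{3(1-\eta)}.$$

**Decision Making.** With probability $\eta_t$ the arriving trader is a noise trader, who buys, sells or abstains with equal probabilities. Otherwise she sees a signal $s$ and computes $v(s)=E_\mu[\omega|s]$ from the public belief $\mu$. She buys if $v(s)$ exceeds the ask $a$, sells if it is below the bid $b$, and otherwise abstains.

**Price Setting.** Write $p=E_\mu[\omega]$. The competitive quotes $b\le p\le a$ are the unique solutions of the zero-profit equations
$$\kappa(a-p)=E_\mu(v(s)-a)^+,\qquad \kappa(p-b)=E_\mu(b-v(s))^+.\tag{1}$$
The posterior mean is $a$ after a buy and $b$ after a sell.

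### 3.2 Model Inference

**Public Signal Case.** The pricing error after $N$ public signals is
$$R_N^{\rm pub}=E\big|\omega-E[\omega|s_1,\dots,s_N]\big|.$$

**Private Signal Case.** The quotes split $\mathbb S$ into a buying cell, a selling cell and an abstaining cell. In state $\omega$, the action with cell $A$ has probability
$$\frac{\kappa+P_\omega(A)}{1+3\kappa}.\tag{2}$$
Let $H_t$ consist of the announcements and actions through date $t$, and let $\mu_t$ be the posterior. We call $p_t=E[\omega|H_t]$ the price. It equals the transaction price whenever a trade occurs at date $t$. The pricing error is
$$R_T=E|\omega-p_T|.$$

For any $\mathcal G$-measurable estimate $Y$, the triangle and Jensen inequalities give
$$E\big|\omega-E[\omega|\mathcal G]\big|\le2E|\omega-Y|.\tag{3}$$
In particular, $R_T\le2R_t$ for $t\le T$.

Write $d_H(x,y)^2=\int(\sqrt{f(s|x)}-\sqrt{f(s|y)})^2$ for the squared Hellinger distance. We use the standard inequality ${\rm TV}(P_x^{N},P_y^{N})^2\le Nd_H(x,y)^2$ for $N$-fold products. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

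## 4 Conditions for Fast and Slow Learning

### 4.1 A Condition for Fast Learning

Assume MLRP in this subsection. The following quantity measures how well a noise level suits a pair of states. It does not involve beliefs.

**Definition 1.** For states $x<y$, let
$$\sigma_{xy}(\kappa)=\sup_\phi\frac{|P_y\phi-P_x\phi|}{\kappa+\max(P_x\phi,P_y\phi)},\qquad I_{xy}(\kappa)=\frac{\kappa}{1+3\kappa}\,\sigma_{xy}(\kappa)^2,$$
where $\phi$ ranges over monotone functions from $\mathbb S$ to $[0,1]$.

The ratio in the supremum equals $1-(\kappa+\min)/(\kappa+\max)$. Hence $\sigma_{xy}\le1$, and $I_{xy}$ weakly increases when the interval $[x,y]$ is enlarged.

For a belief $\mu$ with mean $p$, put $Z=E_\mu(\omega-p)^+=E_\mu(p-\omega)^+$. Thus $R_t=2E[Z_t]$. The first lemma says that if $N$ signals would improve the price substantially, they must separate two states that matter for pricing.

**Lemma 1.** *Let $Y$ be an estimate based on $N$ signals, with risk $r(\omega)=E_\omega|Y-\omega|$. If $Z>0$ and $\int r\,d\mu\le Z/4$, there are states $x<p<y$ with $d_H(x,y)^2\ge1/(4N)$ and*
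$$E_\mu[p-\omega;\ \omega\le x]\ge Z/2,\qquad E_\mu[\omega-p;\ \omega\ge y]\ge Z/2.\tag{4}$$

The quotes must protect market makers against every trading rule, including one designed to separate $x$ from $y$. This bounds the spread from below without identifying the equilibrium cells.

**Lemma 2.** *If $x<p<y$ satisfy (4), then $\max(a-p,\,p-b)\ge Z\sigma_{xy}(\kappa)/2$.*

A wide spread means that a trade moves beliefs. To measure progress, let $F(z)=\mu(\omega>z)$ and
$$\Phi(\mu)=\int_0^1\big[-F\log F-(1-F)\log(1-F)\big]\,dz.$$
This is a two-sided version of the cumulative residual entropy of Rao et al. (2004).

**Lemma 3.** *Every belief satisfies $2Z\le\Phi(\mu)\le2Z\log(e/(2Z))$. If $x<p<y$ satisfy (4), then the belief $\mu'$ after one period at level $\kappa$ satisfies*
$$\Phi(\mu)-E\Phi(\mu')\ge Z\,I_{xy}(\kappa)/36.$$

**Proposition 1.** *Assume MLRP and $R_N^{\rm pub}\le\varepsilon\le1/2$. Let the noise levels be drawn i.i.d., independently of the past, with $E[I_{xy}(\kappa)]\ge1/K$ for all states $x<y$ such that $d_H(x,y)^2\ge1/(4N)$. Then $R_T\le32\varepsilon$ for all $T\ge144K\log^2(1/\varepsilon)$.*

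*Proof.* Let $Y$ be the public signal price computed from $\mu_0$, and let $r$ be its risk. Then $E\int r\,d\mu_t=R_N^{\rm pub}\le\varepsilon$ for every $t$. At every history,
$$\Phi(\mu_t)-E[\Phi(\mu_{t+1})|H_t]\ge\frac{Z_t-4\int r\,d\mu_t}{36K}.$$
If the right side is nonpositive, this follows from concavity of $\Phi$. Otherwise Lemma 1 supplies a pair that does not depend on the next noise level, and we average Lemma 3 over that level.

Put $U_t=E\Phi(\mu_t)$ and $\Lambda=\log(1/\varepsilon)$. Suppose $R_t>16\varepsilon$ for all $t\le T$. Taking expectations above gives
$$U_t-U_{t+1}\ge R_t/(144K).$$
Lemma 3 and Jensen's inequality give $R_t\le U_t\le R_t\log(e/R_t)\le\Lambda R_t$. Since $U_0\le1$,
$$R_T\le U_T\le\exp\big(-T/(144K\Lambda)\big)\le\varepsilon,$$
a contradiction. Hence $R_t\le16\varepsilon$ for some $t\le T$, and (3) completes the proof. ∎

To apply the proposition, we split Hellinger distance according to the rarity of the signals that produce it.

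**Lemma 4.** *Suppose $d_H(x,y)^2\ge1/M$, where $M\ge1$. Let $L=\lceil\log_2(8M)\rceil$ and $m_j=2^{-j}$. For any positive $\kappa_1,\dots,\kappa_L$,*
$$\sum_{j=1}^L\kappa_j\,\sigma_{xy}(\kappa_j)^2\left(\frac{\kappa_j}{m_j}+\frac{m_j}{\kappa_j}\right)\ge\frac1{16M}.\tag{5}$$

The factor in parentheses is the cost of a mismatch between the noise level and the frequency of the relevant signals.

### 4.2 A Condition for Slow Learning

By (2), the chi-square divergence between the action laws in states $y$ and $x$ is
$$\chi_{xy}=\frac1{1+3\kappa}\sum_A\frac{(P_y(A)-P_x(A))^2}{\kappa+P_x(A)},\tag{6}$$
where $A$ runs over the three cells. The next lemma is Le Cam's two-point argument.

**Lemma 5.** *Let $x<y$. If $\chi_{xy}\le D$ at every belief and every level that the policy uses, then for $T\le1/(2D)$,*
$$E_x|p_T-x|+E_y|p_T-y|\ge(y-x)/2.$$

To use it, we must control who trades at every belief. The following structures make this possible.

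**Definition 2.** A *tiered economy* has $n$ equally likely states $\omega_i=i/(n-1)$, $0\le i<n$, signals $\{-\bar s,\dots,\bar s\}$, and densities
$$f(s|\omega_i)=w(s)\Big(1+\sum_{j=1}^{i}g_j(s)\Big).$$
Here $w$ is a positive symmetric probability vector with $w(0)\ge1/3$. The functions $g_1,\dots,g_{n-1}$ are odd and not identically zero, and they satisfy
$$g_j(s+1)\ge15g_j(s)\ge0\quad(0\le s<\bar s),\qquad\sum_j|g_j|\le1/4.$$

**Lemma 6.** *A tiered economy satisfies MLRP and PI, and has the following properties.*

*(a) If $\sum_sw\,g_j^2\ge1/(128M)$ for every $j$, then $R_N^{\rm pub}\le2n\,e^{-N/(1280M)}$.*

*(b) At every belief, signal $0$ abstains, and a signal with $0<|s|<\bar s$ trades only if $\kappa>6w(|s|+1)$.*

*(c) Let $\chi_j$ denote (6) for the pair $\omega_{j-1},\omega_j$. Then*
$$\chi_j\le\frac{\big(\sum_sw|g_j|\big)^2}{\kappa(1+3\kappa)}.$$
*If $l\ge1$ and all signals with $|s|<l$ abstain, then also $\chi_j\le5\sum_{|s|\ge l}w\,g_j^2$.*

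Part (b) expresses adverse selection. When noise traders are scarce relative to a tier of signals, the quotes exclude all weaker tiers.

## 5 Main Results

### 5.1 A Lower Bound for $k$ Noise Levels

**Theorem 1.** *Let $k\ge1$ and $0<\varepsilon\le1/2$, and let $N$ be large enough that*
$$M:=\frac{N}{1280\log(2(k+2)/\varepsilon)}\ge450^{2k}.$$
*There is an economy with $k+2$ equally likely states, $4k+3$ signals, positive densities, MLRP and PI, such that $R_N^{\rm pub}\le\varepsilon$, while every noise policy with $k$ levels has*
$$R_T\ge\frac1{2(k+1)(k+2)}\qquad\text{for all }T\le\frac{M^{1+1/(2k)}}{36}.$$

The idea is to separate each of the $k+1$ adjacent pairs of states by signals of a different frequency. Any $k$ noise levels must be far from one of these frequencies.

*Proof.* Put $\rho=M^{1/(2k)}\ge450$ and $\bar s=2k+1$. Let $w(s)=\rho^{1-|s|}/4$ for $s\ne0$. Give the remaining mass, which exceeds $1/3$, to $0$. For $1\le j\le k+1$, set
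$$\pi_j=\rho^{2-2j},\qquad u_j=\rho^{j-1-k}/8,$$
so that $\pi_ju_j^2=1/(64M)$. Define the odd function $g_j$ by
$$g_j(s)=\begin{cases}0,&0\le s<2j-1,\\ 15^{\,s-2j+1}u_j,&2j-1\le s\le\bar s.\end{cases}$$
Since $g_j(\bar s)=\frac18(225/\rho)^{k+1-j}$, we have $\sum_j|g_j|\le1/4$. So this is a tiered economy with $k+2$ states.

The signals $\pm(2j-1)$ contribute $\pi_ju_j^2/2=1/(128M)$ to $\sum_sw\,g_j^2$. Lemma 6(a) gives $R_N^{\rm pub}\le\varepsilon$.

Now consider the $k+1$ disjoint intervals
$$J_j=(\pi_j/\rho,\ \pi_j\rho)\quad(1\le j\le k),\qquad J_{k+1}=(0,\ \pi_{k+1}\rho).$$
Some $J_j$ contains none of the policy's levels $\kappa$. Fix that $j$. Each level falls into one of two cases.

*Too much noise: $\kappa\ge\pi_j\rho$.* We have
$$\sum_sw|g_j|\le\frac{\pi_ju_j}{2}\sum_{l\ge0}(15/\rho)^l\le\pi_ju_j.$$
By Lemma 6(c), $\chi_j\le\pi_j^2u_j^2/\kappa\le1/(64M\rho)$.

*Too little noise: $j\le k$ and $\kappa\le\pi_j/\rho$.* Now $\kappa<6w(2j)$. By Lemma 6(b), every signal with $|s|<2j$ abstains, whatever the belief. By Lemma 6(c),
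$$\chi_j\le\frac{5\pi_ju_j^2}{2}\sum_{l\ge1}(225/\rho)^l\le\frac{1125}{64M\rho}\le\frac{18}{M\rho}.$$

Lemma 5 therefore applies with $D=18/(M\rho)$. The two states are $1/(k+1)$ apart and each has prior probability $1/(k+2)$, which gives the stated error. ∎

For $k=1$ the economy has three states and seven signals. For fixed $\varepsilon$, its pricing error stays at least $1/12$ for order $N^{3/2}$ periods, under every constant noise share.

### 5.2 Upper Bounds under MLRP

**Theorem 2.** *Consider any MLRP economy with values in $[0,1]$. Suppose $N\ge2$ and $R_N^{\rm pub}\le\varepsilon$, where $0<\varepsilon\le1/2$. In each case below,*
$$R_T\le32\varepsilon\qquad\text{for all }T\ge CK\log^2(1/\varepsilon).$$

*(a) The noise share is any constant $\eta$, and $K=\eta N^2/(1-\eta)^2+N/\eta$.*

*(b) The levels $\kappa_t$ are i.i.d. uniform on $\{N^{-(2i-1)/(2k)}:1\le i\le k\}$, and $K=kN^{1+1/(2k)}$. For $k=\lceil\log N\rceil$ this is $O(N\log N)$.*

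*(c) The levels are i.i.d. with $\Pr(\kappa_t=2^{-j})=1/(j(j+1))$ for $j\ge1$, and $K=N\log^2N$.*

*(d) There are $n\ge2$ states, the policy is a suitable one with $n-1$ levels, and $K=n^3N\log(nN)$.*

Only the policy in (d) uses knowledge of the signal structure. The policy in (c) does not depend on $N$ either.

*Proof.* We verify the hypothesis of Proposition 1. Take $x<y$ with $d_H(x,y)^2\ge1/(4N)$. For (a)–(c), apply Lemma 4 with $M=4N$, so that $m_L>1/(64N)$. Note that $I_{xy}(\kappa)\ge\kappa\sigma_{xy}(\kappa)^2/4$ when $\kappa\le1$.

(a) Set every $\kappa_j=\kappa$ in (5). The factors in parentheses sum to at most $128\kappa N+1/\kappa$. Hence
$$1/I_{xy}(\kappa)\le C(1+3\kappa)(\kappa N^2+N/\kappa).$$
Now use $\kappa(1+3\kappa)=\eta/(3(1-\eta)^2)$ and $(1+3\kappa)/\kappa=3/\eta$.

(b) Let $\rho=N^{1/(2k)}$. The intervals $[\kappa/\rho,\kappa\rho]$ around the $k$ levels cover $[1/N,1]$. So each $j\le L$ can be assigned a level $\kappa_j$ with $\kappa_j/(64\rho)\le m_j\le\kappa_j\rho$. By summing geometric series, the factors in (5) assigned to any one level total at most $130\rho$. The sum of $I_{xy}$ over the levels is therefore at least $c/(N\rho)$, and its average is at least $c/(kN\rho)$.

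(c) Setting $\kappa_j=m_j$ in (5) gives
$$\sum_{j=1}^LI_{xy}(2^{-j})\ge\frac1{128M}.\tag{7}$$
Each of these levels has probability at least $1/(L(L+1))$, and $L\le C\log N$.

(d) Put $M=4n^2N$, with $L$ as in Lemma 4. For each adjacent pair of states with $d_H^2\ge1/M$, (7) supplies a level at which $I\ge1/(128ML)$. Let the policy draw uniformly from these levels, of which there are at most $n-1$. If there are none, use any constant level.

By the triangle inequality, each interval $[x,y]$ with $d_H(x,y)^2\ge1/(4N)$ contains such an adjacent pair. Since $I$ increases with the interval, $E[I_{xy}(\kappa)]\ge1/(128nML)$. ∎

### 5.3 Sharpness and the Number of States

The remaining lower bounds need only two states.

**Proposition 2.** *Let $0<\varepsilon\le1/2$ and $M=N/(1280\log(4/\varepsilon))\ge64$.*

*(a) For each $\eta$ there is a two-state tiered economy with $R_N^{\rm pub}\le\varepsilon$ in which, at the constant share $\eta$, $R_T\ge1/4$ for all $T\le c\,(\eta M^2/(1-\eta)^2+M/\eta)$.*

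*(b) There is a two-state tiered economy with $R_N^{\rm pub}\le\varepsilon$ in which, under every noise policy, $R_T\ge1/4$ for all $T\le cM\log M$.*

*Proof.* Write $g=g_1$. Each economy below has $\sum w\,g^2\ge1/(128M)$, so Lemma 6(a) gives the public bound. By Lemma 5 it remains to bound $\chi_1$.

(a) If $\eta M^2/(1-\eta)^2\ge M/\eta$, take $\bar s=1$, $w(1)=1/(4M)$ and $g(1)=1/8$. Lemma 6(c) gives $\chi_1\le C(1-\eta)^2/(\eta M^2)$.

Otherwise $\eta\le1/8$, and so $\kappa\le\eta$. Take $\bar s=2$ and
$$w(1)=1/4,\quad w(2)=\kappa/4,\quad g(1)=1/(8\sqrt M),\quad g(2)=15g(1).$$
Only the signals $\pm2$ can trade, by Lemma 6(b). Lemma 6(c) gives $\chi_1\le9\eta/M$.

(b) Let $\bar s$ be the largest integer with $\bar s\,225^{1-\bar s}\ge1/(4M)$. For $1\le s\le\bar s$, take $w(s)=225^{1-s}/4$ and $g(s)=15^{s-\bar s}/4$. Every nonzero signal has the same value $w\,g^2=\gamma:=225^{1-\bar s}/64$. Maximality of $\bar s$ gives $\bar s\ge c\log M$ and $\gamma\le C/(M\log M)$.

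If the smallest nonzero $|s|$ in a cell $A$ is $l$, then $|P_1(A)-P_0(A)|\le3w(l)g(l)$ and $P_0(A)\ge w(l)$. A cell with no nonzero signal contributes nothing to (6). Hence $\chi_1\le27\gamma$. ∎

For a given economy, consider the least $T$ at which some policy with $k$ levels achieves $R_T\le32\varepsilon$. Let $T_{n,k}(N)$ be its supremum over MLRP economies with at most $n$ states and $R_N^{\rm pub}\le\varepsilon$. The value $n=\infty$ means that $\Omega\subseteq[0,1]$ is unrestricted.

**Theorem 3.** *Fix $k\ge1$, $2\le n\le\infty$ and $0<\varepsilon<1/(64(k+1)(k+2))$. As $N\to\infty$,*
$$T_{n,k}(N)=\begin{cases}\Theta(N\log N),&n\le k+1,\\ \Theta\big(N^{1+1/(2k)}\big),&n\ge k+2.\end{cases}$$

*Proof.* The first line combines Theorem 2(d) with Proposition 2(b). The second combines Theorem 2(b) with Theorem 1. ∎

The first row of the table in Section 1 follows in the same way from Theorem 2(a) and Proposition 2(a). The last row follows from Theorem 2(b) and Proposition 2(b).

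## 6 Discussion and Extension

### 6.1 Rates in a Fixed Economy

The economies in the lower bounds depend on $N$. Theorem 2 also gives convergence rates for a single economy.

**Corollary 1.** *Suppose an MLRP economy with values in $[0,1]$ has $R_N^{\rm pub}=O(N^{-\beta})$ for some $\beta>0$. Every constant noise share gives $R_T=O\big((\log T/\sqrt T)^\beta\big)$. The policy of Theorem 2(c) gives $R_T=O\big((\log^4T/T)^\beta\big)$.*

*Proof.* Apply Theorem 2 with $\varepsilon$ a suitable constant multiple of $N^{-\beta}$. Take $N$ to be the integer part of a small multiple of $\sqrt T/\log T$ in the first case, and of $T/\log^4T$ in the second. ∎

**Example 6.1.** Let $\omega$ be uniform on $[0,1]$ and let $s-\omega$ be standard exponential. MLRP holds. The estimate $\min_is_i$ and (3) give $R_N^{\rm pub}\le2/N$.

Since ${\rm TV}(P_x,P_y)\le|x-y|$, (6) gives $\chi_{xy}\le4(x-y)^2/\kappa$. At a constant level and for large $T$, apply Lemma 5 to $x$ and $x+\delta$, where $\delta=\sqrt{\kappa/(8T)}$. Integrating over $x$ gives $R_T\ge\delta(1-\delta)/4$.

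Thus, up to logarithms, the error is $T^{-1/2}$ under every constant noise share and at most $T^{-1}$ under the random policy. Fluctuating noise improves the exponent of convergence in this economy.

### 6.2 Competition versus a Planner

Suppose a planner can dictate informed traders' strategies. Fix the true noise share $\eta$ at the smallest share in Theorem 2(b), with $k=\lceil\log N\rceil$.

Each period the planner publicly draws a share $\eta'$ from that policy. With probability $(\eta'-\eta)/(1-\eta)$ the informed trader is to act uniformly at random. Otherwise she is to follow the equilibrium rule for $\eta'$. The history then has the same law as in Theorem 2(b), so $O(N\log N)$ periods suffice for fixed $\varepsilon$.

The planner uses three actions and one noise level, just as the market does. The gap between $N\log N$ and $N^{3/2}$ therefore comes from traders' response to competitive quotes.

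### 6.3 Without MLRP

Neither PI nor AZC can replace MLRP in Theorem 2.

**Example 6.2.** Let the values $0,\frac12,1$ have prior $(\frac1{10},\frac3{10},\frac6{10})$. A binary signal equals 1 with respective probabilities $\frac14,\frac34,\frac12$. PI holds, so $R_N^{\rm pub}\to0$. However, $E[\omega]=\frac34$ and
$${\rm Cov}(\omega,s)=-\tfrac3{160}-\tfrac9{160}+\tfrac{12}{160}=0.$$
No informed trader ever trades, under any noise policy.

This example also shows that Theorem 1 of Xu (2022), which asserts that PI suffices with three states, needs a further hypothesis. The proof of Lemma 4 there multiplies an inequality by $\tilde\mu(\omega_1|s_1)/\tilde\mu(\omega_1)-1$, which can be negative. We do not use that theorem.

**Example 6.3.** This example uses the statistical query argument of Blum et al. (1994). Let $q$ be a large prime. The states are indexed by $(\theta_0,\theta_1,\theta_2)\in\{0,1\}\times\mathbb F_q^2$. They are equally likely and have distinct values in $[0,1]$ within $1/q$ of $\theta_0$. With probability $1/q$ the signal reveals the state. Otherwise it is
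$$(z,\ \theta_0+\theta_1z+\theta_2z^2),\qquad z\text{ uniform on }\mathbb F_q\setminus\{0\}.$$

At every nondegenerate belief some revealing signal moves the expected value, so AZC holds. Three distinct values of $z$ identify the state, so $R_3^{\rm pub}=O(1/q)$.

Let $Q$ be uniform on $(\mathbb F_q\setminus\{0\})\times\mathbb F_q$. Given $\theta_0$, the values of the polynomial at distinct nonzero points are uniform and pairwise independent. A variance calculation then shows that, for any signal set $A$, the average of $|P_\theta(A)-Q(A)|$ over $(\theta_1,\theta_2)$ is $O(q^{-1/2})$.

Compare the history in state $\theta$ with the history generated by the same strategies when signals have law $Q$. Their total variation distance is at most the sum of the one-period distances, with expectations taken along the $Q$-history. Its average over states is therefore $O(T/\sqrt q)$. The $Q$-history is independent of $\theta_0$, so every noise policy has $R_T\ge\frac12-O(T/\sqrt q)$ for $T\ge1$. Three public signals can thus be worth arbitrarily many trades.

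## 7 Conclusion

Under MLRP and bounded values, competitive prices match the accuracy of $N$ public signals, up to a constant factor, in a time that can be bounded without knowing the prior or the signal structure. For fixed small accuracy, the worst-case time is of order $N^2$ at a fixed noise share, $N^{3/2}$ at the best constant share, and $N^{1+1/(2k)}$ with the best $k$ levels. The last bound first appears at $k+2$ states, where adjacent pairs of values outnumber the noise levels. PI and AZC alone give no such bound.

## Appendix A: Omitted Proofs

**Proof of Lemma 1.** Define the probability measures $\nu_+=(\omega-p)^+\mu/Z$ and $\nu_-=(p-\omega)^+\mu/Z$. Let $\psi(\omega)=\Pr_\omega(Y>p)$. We have $r(\omega)\ge(\omega-p)(1-\psi(\omega))$ above $p$ and $r(\omega)\ge(p-\omega)\psi(\omega)$ below $p$. Hence
$$\int(1-\psi)\,d\nu_++\int\psi\,d\nu_-\le1/4.$$

The states $y>p$ with $\nu_+([y,1])\ge1/2$ have $\nu_+$-mass at least $1/2$. The states $x<p$ with $\nu_-([0,x])\ge1/2$ have $\nu_-$-mass at least $1/2$. Averaging over these two sets gives $x,y$ satisfying (4) with $1-\psi(y)+\psi(x)\le1/2$. Therefore ${\rm TV}(P_x^N,P_y^N)\ge1/2$, and $d_H(x,y)^2\ge1/(4N)$. ∎

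**Proof of Lemma 2.** Let $\phi:\mathbb S\to[0,1]$ be nondecreasing and put $q(\omega)=P_\omega\phi$, which is also nondecreasing. We show that
$$(a-p)(\kappa+q(y))\ge\tfrac Z2\,(q(y)-q(x)).\tag{8}$$
This is immediate if $a-p\ge Z/2$, so assume $a-p<Z/2$. By (1),
$$E_\mu[(\omega-a)q(\omega)]=E_\mu[(v(s)-a)\phi(s)]\le\kappa(a-p).$$

By (4), $E_\mu[\omega\mid\omega\ge y]\ge p+Z/2>a$. The function $(q-q(y))^+$ is nonnegative, nondecreasing, and zero below $y$. Nondecreasing functions of $\omega$ have nonnegative covariance conditional on $\omega\ge y$, so $E_\mu[(\omega-a)(q-q(y))^+]\ge0$. Subtracting this term and writing $\bar q=\min(q,q(y))$, we get
$$\kappa(a-p)\ge E_\mu[(\omega-a)\bar q]\ge E_\mu[(\omega-p)\bar q]-(a-p)q(y).$$

Next,
$$E_\mu[(\omega-p)\bar q]=\int_0^{q(y)}E_\mu[\omega-p;\ q(\omega)>z]\,dz.$$
Each set $\{q>z\}$ is an upper set of states, so the integrand is nonnegative. For $q(x)\le z<q(y)$, this set contains all states $\ge y$ and no state $\le x$.

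If the set lies above $p$, the integrand is at least $E_\mu[\omega-p;\omega\ge y]$. Otherwise its complement lies below $p$, and the integrand equals $E_\mu[p-\omega;q\le z]\ge E_\mu[p-\omega;\omega\le x]$. In both cases it is at least $Z/2$, which proves (8).

For nonincreasing $\phi$, reflecting values and using the bid equation gives
$$(p-b)(\kappa+q(x))\ge\tfrac Z2\,(q(x)-q(y)).$$
Taking the supremum over monotone $\phi$ proves the lemma. ∎

**Proof of Lemma 3.** The case $Z=0$ is trivial, with the convention $0\log(e/0)=0$. Let $m(z)=1-F(z)$ for $z<p$ and $m(z)=F(z)$ for $z\ge p$. Then $\int_0^1m=2Z$.

The integrand of $\Phi$ is at most $m\log(e/m)$, so Jensen's inequality gives the upper bound. The integrand is also at least $2F(1-F)$. For independent draws $\omega,\omega'$ from $\mu$, this gives $\Phi\ge E|\omega-\omega'|\ge2Z$.

Let $F'$ be the survival function of $\mu'$. Since $EF'=F$,
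$$\Phi(\mu)-E\Phi(\mu')=E\int_0^1{\rm kl}\big(F'(z)\,\|\,F(z)\big)\,dz,$$
where kl is binary relative entropy. Fix an action and put $\Delta=|F'-F|$. Define $m'$ from $F'$ using the same cut $p$, so that $|m'-m|=\Delta$. Relative entropy dominates squared Hellinger distance, so
$${\rm kl}(F'\|F)\ge(\sqrt{m'}-\sqrt m)^2\ge\frac{\Delta^2}{2(2m+\Delta)},$$
with $0/0=0$. By Cauchy–Schwarz, the integral is at least $\delta^2/(8Z+2\delta)$, where $\delta=\int_0^1\Delta$. This bound increases in $\delta$, and $\delta$ is at least the absolute change in the mean.

By Lemma 2, either a buy or a sell has $\delta\ge Z\sigma_{xy}/2$. Since $\sigma_{xy}\le1$, the integral for that action is at least $Z\sigma_{xy}^2/36$. By (2), the action has probability at least $\kappa/(1+3\kappa)$. ∎

**Proof of Lemma 4.** Let $Q=(P_x+P_y)/2$. By MLRP, the function
$$\frac{f(s|y)-f(s|x)}{f(s|y)+f(s|x)}$$
is nondecreasing where its denominator is positive. Extend it monotonically and compose it with the quantile function of $Q$. This gives a nondecreasing $h:(0,1)\to[-1,1]$ with integral zero, and
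$$d_H(x,y)^2=\int_0^12\big(1-\sqrt{1-h^2}\big)\le2\int_0^1h^2.$$

Put $\Delta_j=\max\big(\int_{1-m_j}^1h,\ -\int_0^{m_j}h\big)$. Take the upper and lower threshold tests $\phi$ with $Q\phi=m_j$, randomizing at an atom if necessary. Both have $\max(P_x\phi,P_y\phi)\le2m_j$, and one of them has $|P_y\phi-P_x\phi|=2\Delta_j$. Hence $\Delta_j\le\sigma_{xy}(\kappa_j)(\kappa_j+m_j)$, and so
$$\frac{\Delta_j^2}{m_j}\le2\kappa_j\,\sigma_{xy}(\kappa_j)^2\left(\frac{\kappa_j}{m_j}+\frac{m_j}{\kappa_j}\right).\tag{9}$$

Monotonicity gives $|h|\le\Delta_j/m_j$ on $[m_j,1-m_j]$. Use this on $[m_j,m_{j-1}]$ and its mirror image for $2\le j\le L$, and use $|h|\le1$ on the two remaining tails. Then
$$\frac1M\le4m_L+4\sum_{j=1}^L\frac{\Delta_j^2}{m_j}.$$
Since $4m_L\le1/(2M)$, the sum is at least $1/(8M)$. Together with (9), this proves (5). ∎

**Proof of Lemma 5.** Given the past, the announcement has the same law in both states. Relative entropy is at most chi-square divergence, so by the chain rule the two laws of $H_T$ have relative entropy at most $TD\le1/2$. By Pinsker's inequality, their common part has mass at least $1/2$. Integrate $|p_T-x|+|p_T-y|\ge y-x$ against that common part. ∎

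**Proof of Lemma 6.** We begin with an observation. Let $G$ be a nonnegative combination of the $g_j$, and let $W$ be any function with values in $[3/4,5/4]$. Then $G/W$ vanishes at $0$, is nonnegative for $s>0$, and is nonpositive for $s<0$. With each step away from $0$, its absolute value is at least $15\cdot\frac35=9$ times as large. In particular, $G/W$ is nondecreasing.

Each ratio $f(s|\omega_j)/f(s|\omega_{j-1})$ has the form $1+G/W$, which proves MLRP. At a given signal the $g_j$ all have the same weak sign. So for $i<j$,
$$|f(s|\omega_j)-f(s|\omega_i)|\ge w(s)|g_j(s)|,$$
which proves PI.

(a) All densities are at most $5w/4$, so the last inequality gives
$$d_H(\omega_i,\omega_j)^2\ge\tfrac15\sum_sw\,g_j^2\ge\frac1{640M}.$$
A given wrong state has likelihood at least that of the true state with probability at most $(1-d_H^2/2)^N$. The maximum likelihood estimate is therefore wrong with probability at most $ne^{-N/(1280M)}$. Apply (3).

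(b) By Bayes' rule,
$$v(s)-p=\frac{\sum_jE_\mu[\omega-p;\ \omega\ge\omega_j]\,g_j(s)}{1+\sum_j\mu(\omega\ge\omega_j)\,g_j(s)}.$$
The coefficients in the numerator are nonnegative, so this has the form $G/W$. Thus only positive signals can buy and only negative signals can sell.

Suppose a signal $0<s<\bar s$ buys, and put $\delta=v(s)-p>a-p\ge0$. Then $v(s+1)-a\ge8\delta$, and signal $s+1$ has probability at least $3w(s+1)/4$. By (1),
$$\kappa\delta>\kappa(a-p)\ge6w(s+1)\,\delta.$$
The argument for selling is symmetric.

(c) The first bound follows from (6) by replacing each denominator $\kappa+P_x(A)$ with $\kappa$.

For the second, put $V=\sum_{|s|\ge l}w\,g_j^2$. Densities are at least $3w/4$, so by Cauchy–Schwarz the two trading cells together contribute at most $4V/3$ to (6). The abstaining cell has probability at least $w(0)\ge1/3$. Its probabilities in the two states differ by at most $\sum_{|s|\ge l}w|g_j|\le\sqrt V$. It therefore contributes at most $3V$. ∎
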